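# When Integrality Removes Stein's Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing a strictly concave quadratic function whose linear term is the unknown mean of a normal distribution with known covariance. Without constraints, the solution computed from the maximum likelihood estimator (MLE) is inadmissible in dimension three and higher. We prove that if all variables are integer, and the quadratic term and any linear constraints are rational, then this solution is proper Bayes and admissible in every dimension. The feasible set need not be bounded. In particular, the sample mean rounded to a grid, however fine, is not dominated by any estimator with values in that grid.

When integrality is the only constraint, we give two exact criteria. For a pure integer program whose matrix $A$ has algebraic entries, the MLE solution is admissible if and only if, for each Voronoi-relevant vector $v$, the entries of $Av$ span at most two dimensions over the rationals. This criterion also holds for almost every $A$, so the paradox returns for almost every $A$ in dimension three and higher. For a mixed-integer program with rational $A$, the MLE solution is admissible if and only if an explicit subspace containing the continuous directions has dimension at most two.

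*Keywords:* Stochastic optimization, Integer programming, Admissible estimator, Stein's paradox, Diophantine approximation

## 1. Introduction

The coefficients of an optimization model are usually estimated from data, and the model is then solved as if the estimates were exact. This practice can sometimes be improved for every value of the true coefficients. In portfolio selection, for instance, one can shrink the average returns before optimizing (Jorion [13]). Davarnia and Cornuéjols [8] asked how constraints affect this possibility. They found that shrinkage helps for a family of unconstrained quadratic programs, and that no uniform improvement exists for a linear objective over a ball.

We answer their question for integrality constraints in three settings, always with normal data and a strictly concave quadratic objective. One might expect integrality to be irrelevant, since a lattice is unbounded and can be arbitrarily fine compared with the noise. Yet for pure integer programs with rational data and linear constraints, no estimator dominates the solution obtained from the sample mean, in any dimension (Theorem 1).

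The reason is arithmetic. For programs over all of $\mathbb Z^n$, we decide admissibility for every quadratic term that satisfies a Diophantine condition. This covers all algebraic data and almost all real data (Theorem 2). We also decide it for rational mixed-integer programs without further constraints (Theorem 3), where one continuous variable can be enough to restore the paradox.

## 2. Problem Description

Let $A\succ0$ be an $n\times n$ matrix and let $\mathcal Y\subseteq\mathbb R^n$ be nonempty and closed. The problem is

$$\max_{y\in\mathcal Y}\ \mathcal F(\mu,y),\qquad \mathcal F(\mu,y)=\mu^\top y-\tfrac12y^\top Ay. \tag{1}$$

The vector $\mu\in\mathbb R^n$ is unknown and unrestricted. We have $T\ge1$ independent observations from $\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$ known. Their average $\bar x$ is the MLE of $\mu$.

Let $y^*(\mu)$ be a measurable choice of maximizer in (1). It is a nearest point of $\mathcal Y$ to $A^{-1}\mu$ in the norm defined by $A$. Hence it is unique for almost every $\mu$, and it grows at most linearly in $\mu$.

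A *solution estimator* $\hat y$ is any measurable, possibly randomized, function of the observations with values in $\mathcal Y$. The *MLE solution* is $y^*(\bar x)$. Following [8], the loss and the risk are

$$\mathcal L(\mu,y)=\mathcal F(\mu,y^*(\mu))-\mathcal F(\mu,y),\qquad \mathcal R(\mu,\hat y)=\mathbb E_\mu\,\mathcal L(\mu,\hat y).$$

Theorems and examples are stated in these coordinates. Lemmas and proofs use *standard coordinates* unless we say otherwise. To obtain them, put $\Theta=(\Sigma/T)^{1/2}$ and replace $\bar x,\mu,y,A$ by $\Theta^{-1}\bar x,\ \Theta^{-1}\mu,\ \Theta y,\ \Theta^{-1}A\Theta^{-1}$. This preserves $\mathcal F$ and all products $y^\top Ay'$. The relation $y^\top\Sigma y'=0$ becomes ordinary orthogonality, the sample mean becomes $x\sim\mathcal N(\mu,I)$, and $\mathbb Z^n$ becomes a lattice $Z$.

We write $\phi$ for the standard normal density, $\phi_\mu=\phi(\cdot-\mu)$ and $\partial_v=v^\top\nabla$. Positive constants $c,C$ may depend on the problem data and may change from line to line.

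For $v\ne0$, the decisions $y$ and $y+v$ have the same estimated objective value on the *wall*

$$H(v,y)=\{x:\ v^\top x=v^\top Ay+\tfrac12v^\top Av\}.$$

The positions of these walls are governed by the additive group $G_v=\{v^\top Ay:y\in Z\}$. We call its rank the *rank of $v$*. In the original coordinates, this is the dimension over $\mathbb Q$ of the span of the entries of $Av$.

## 3. Admissibility

One solution estimator *dominates* another if its risk is nowhere larger and is somewhere smaller. An estimator that is not dominated is *admissible*. For $\mathcal Y=\mathbb R^n$ and $n\ge3$, the MLE solution is inadmissible. This is the paradox of Stein [19] and James and Stein [12]; see Berger [2] for general $A$ and $\Sigma$.

Apart from [8], the closest work is that of Basu, Nguyen and Sun [1]. They proved admissibility for linear objectives over compact sets. For $A=I$, they also proved it over balls centered at the origin, and over boxes when $n\le4$. Davarnia, Kocuk and Cornuéjols [9] studied Bayes solution estimators. Robson [17] and Khan [14] considered integer-valued estimators of a parameter that is itself known to be an integer, whereas here only the decision is restricted. Gutmann [11] showed that Stein's paradox cannot occur when the sample spaces are finite.

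A *prior* will mean a positive continuous function $p$ with $\int(1+|\mu|^2)p<\infty$. Its marginal is $m=\phi*p$, and its posterior mean is $\delta(x)=x+\nabla\log m(x)$; see Brown [4]. The Jacobian of $\delta$ is the posterior covariance. Therefore

$$t\mapsto v^\top\delta(x+tv)\ \text{ is strictly increasing for every } v\ne0. \tag{2}$$

Since $\mathcal F$ is affine in $\mu$, the Bayes rule is $y^*(\delta(x))$. The Bayes risk of the MLE solution exceeds the minimum by

$$\mathcal E(p)=\int m(x)\,\mathcal L(\delta(x),y^*(x))\,dx.$$

We use the following form of Blyth's method [3].

**Lemma 1.** *If there are priors $p_k$, all at least $c>0$ on the unit ball, with $\mathcal E(p_k)\to0$, then the MLE solution is admissible.*

*Proof.* Suppose that $\Delta(\mu)=\mathcal R(\mu,y^*(x))-\mathcal R(\mu,\hat y)\ge0$ for all $\mu$. By sufficiency, we may take $\hat y$ to be a randomized function of $x$. The risk of the MLE solution is $O(1+|\mu|^2)$, and $\mathcal L(\mu,y)\ge c|y|^2-C(1+|\mu|^2)$. Hence $\mathbb E_\mu|\hat y|^2\le C(1+|\mu|^2)$.

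It follows that $\Delta$ is a combination, with polynomial coefficients, of everywhere convergent Gaussian integrals, so it is real analytic. Fubini's theorem also applies and gives $\int\Delta p_k\le\mathcal E(p_k)$. Thus $\Delta$ vanishes on the unit ball, and hence everywhere. □

## 4. Integer Programs with Rational Data

We will construct a prior whose marginal has zero normal derivative on every wall that matters. Its posterior mean then moves $x$ without carrying it across a wall.

The difficulty is that the walls intersect and that the marginal must be a Gaussian convolution. The next two lemmas handle these points. Vanishing normal derivatives on a hyperplane arrangement also occur in the quasi-invariants of Chalykh and Veselov [6], but we assume no reflection symmetry.

**Lemma 2.** *Let $v_1,\dots,v_J\in\mathbb R^n\setminus\{0\}$. For smooth functions $\sigma_1,\dots,\sigma_J$ and $|\beta|\ge1$, write $e_{j,\beta}=\partial^\beta(\sigma_j-v_j^\top x)$. There are an integer $M\ge1$ and an operator*

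$$P=1+\sum_{1\le|\alpha|\le M}a_\alpha\partial^\alpha \tag{3}$$

*with the following properties.*

*(i) The coefficients of $P$ and of each composition $\partial_{v_j}P$ are real polynomials in the $\sigma_i$ and the $e_{i,\beta}$ with $|\beta|\le M$. These polynomials and $M$ depend only on $v_1,\dots,v_J$.*

*(ii) Every monomial in a coefficient of $\partial_{v_j}P$ contains $\sigma_j$ or some $e_{j,\beta}$.*

*Proof.* Treat the $\sigma_j$ and all the $e_{j,\beta}$ as independent indeterminates. Differentiate them by the rules $\partial_i\sigma_j=(v_j)_i+e_{j,1_i}$ and $\partial_ie_{j,\beta}=e_{j,\beta+1_i}$, where $1_i$ is the $i$th unit multi-index. Write operators with their coefficients on the left.

For $S\subseteq\{1,\dots,J\}$, let $I_S(N)$ consist of the operators in which every monomial of every coefficient is divisible, for some $j\in S$, by $\sigma_j^N$ or by some $e_{j,\beta}$. Composition on the right preserves $I_S(N)$. Composition on the left with an operator of order at most $d$ maps $I_S(N+d)$ into $I_S(N)$.

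We prove the following claim by downward induction on $k$. For every $N\ge1$, there is an operator $P$ with $P1=1$ such that

$$\partial_{v_j}P\in I_S(N)\quad\text{whenever } |S|=k \text{ and } j\in S.$$

For $k=J+1$ there is no condition, and we take $P=1$. The case $k=N=1$ is the lemma.

For the induction step, let $P$ satisfy the claim for $k+1$, with $N+JN$ in place of $N$. Fix $S$ with $|S|=k$. Choose vectors $u_i$ in the span of $\{v_i:i\in S\}$ such that $\sum_{i\in S}(v_i^\top v)u_i=v$ for all $v$ in this span. Put

$$r=\sum_{i\in S}\sigma_iu_i,\qquad K_S=\sum_{|\alpha|\le JN}\frac{(-r)^\alpha}{\alpha!}\,\partial^\alpha .$$

Let $j\in S$. Modulo the $e_{i,\beta}$ with $i\in S$, we have $\partial_{v_j}r=v_j$, so $\partial_{v_j}K_S$ telescopes to

$$\sum_{|\alpha|=JN}\frac{(-r)^\alpha}{\alpha!}\,\partial^\alpha\partial_{v_j}.$$

Each monomial here is divisible by some $\sigma_i^N$ with $i\in S$. Thus $\partial_{v_j}K_S\in I_S(N)$.

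Since $r$ lies in the span of the $v_i$ with $i\in S$, we can write $K_S-1=\sum_{i\in S}C_i\partial_{v_i}$ with operators $C_i$ of order at most $JN-1$. The induction hypothesis gives

$$(K_S-1)P\in I_{S\cup\{l\}}(N+1)\quad\text{for every } l\notin S.$$

Obtain $E_S$ from $(K_S-1)P$ by deleting all monomial terms that belong to $I_S(N+1)$. Then $E_S\in I_{\{l\}}(N+1)$ for every $l\notin S$. Also $E_S1=0$, because $(K_S-1)P$ has no term of order zero.

Set $P'=P+\sum_{|S|=k}E_S$, so that $P'1=1$. Any set $S'\ne S$ of size $k$ omits an element of $S$, so $E_{S'}\in I_S(N+1)$. Hence $P'-K_SP\in I_S(N+1)$, and $\partial_{v_j}P'\in I_S(N)$ for $j\in S$. □

**Lemma 3.** *Let $P$ have the form (3), with real trigonometric polynomials $a_\alpha(x)=\sum_{|k|\le D}a_{\alpha,k}e^{ik^\top x}$ as coefficients. Let $g(\mu)=\prod_l\operatorname{sech}(\mu_l/R)$, where*

$$R\ge C_0\Big(1+D+\sum_{\alpha,k}|a_{\alpha,k}|e^{|k|^2/2}\Big)$$

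*and $C_0=C_0(n,M)$ is large enough. Then $m=P(\phi*g)$ is the marginal of a prior $p$ with $g/2\le p\le3g/2$. Moreover, $|\partial^\alpha(\phi*g)|\le C(n,M)\,m$ for $|\alpha|\le M+1$.*

*Proof.* We have $|\cosh(a+ib)|\ge\cosh a\cos1$ for $|b|\le1$. Cauchy's estimates on polydiscs of radius $R/2$ therefore give

$$|\partial^\alpha g(\mu-ik)|\le C_\alpha R^{-|\alpha|}g(\mu)\qquad(|k|\le R/2). \tag{4}$$

Define

$$p(\mu)=g(\mu)+\sum_{\alpha,k}a_{\alpha,k}\,e^{ik^\top\mu+|k|^2/2}\,\partial^\alpha g(\mu-ik).$$

The terms for $k$ and $-k$ are conjugate, so $p$ is real. By (4) and $|\alpha|\ge1$, we have $|p-g|\le g/2$. Shifting the contour from $\mu$ to $\mu-ik$ gives

$$e^{ik^\top x}\!\int\phi(x-\mu)\,\partial^\alpha g(\mu)\,d\mu=\int\phi(x-\mu)\,e^{ik^\top\mu+|k|^2/2}\,\partial^\alpha g(\mu-ik)\,d\mu .$$

Hence $\phi*p=P(\phi*g)$. The last assertion follows from (4) with $k=0$. □

With $M$ as in Lemma 2, say that $\sigma$ *fits $v$ within $\eta$* at a point if, at that point,

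$$|\sigma|\le\eta\quad\text{and}\quad|\partial^\beta(\sigma-v^\top x)|\le\eta\ \text{ for } 1\le|\beta|\le M.$$

Suppose that $v$ has rank one, say $G_v=\gamma\mathbb Z$. Choose a polynomial $s(t)$ in $\sin(2\pi t/\gamma)$ with $s(t)=t+O(t^{M+1})$. Then

$$\sigma(x)=s(v^\top x-\tfrac12v^\top Av) \tag{5}$$

is $AZ$-periodic and fits $v$ exactly, that is, within $0$, on every wall $H(v,y)$ with $y\in Z$.

**Theorem 1.** *Let $A\succ0$ and $B$ be rational matrices, where $B$ may have no rows. Let $\mathcal Y=\{y\in\mathbb Z^n:By\le b\}$ be nonempty. For every $n$, $\Sigma$ and $T$, the MLE solution is a Bayes rule for a probability density that does not depend on $b$, and it is admissible.*

*Proof.* We first obtain a finite test set in the original coordinates, by the argument of Graver [10] and of Murota, Saito and Weismantel [16]. Write $A=\sum_{i=1}^nd_ic_ic_i^\top$ with $d_i>0$ and $c_i$ rational. Prescribing a weak sign for each $c_i^\top v$ and each entry of $Bv$ divides $\mathbb R^n$ into finitely many rational cones. By Gordan's lemma, the integer points of each cone form a finitely generated semigroup. Let $V_0$ be the union of finite sets of nonzero generators.

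For distinct $y,y'\in\mathcal Y$, write $y'-y=\sum_tv_t$ with all $v_t\in V_0$ in one cone. Each entry of $B(y+v_t)$ lies between the corresponding entries of $By$ and $By'$, so $y+v_t\in\mathcal Y$. Also $v_s^\top Av_t\ge0$ for all $s,t$. Expanding the quadratic gives

$$\mathcal F(x,y')-\mathcal F(x,y)\le\sum_t\big[\mathcal F(x,y+v_t)-\mathcal F(x,y)\big]\quad\text{for all }x. \tag{6}$$

Now pass to standard coordinates. Every $v\in V_0$ has rank one. Apply Lemma 2 to $V_0$ with the functions (5), and then apply Lemma 3. We obtain a prior $p$, independent of $b$, such that $\partial_vm=0$ on $H(v,y)$ for all $v\in V_0$ and $y\in Z$. On these walls, $v^\top\delta(x)=v^\top x$. By (2), the map $\delta$ sends each open side of each such wall into itself.

Let $x$ lie on none of these countably many walls, and put $y=y^*(x)$. Then $\mathcal F(x,y+v)<\mathcal F(x,y)$ whenever $v\in V_0$ and $y+v\in\mathcal Y$. The same inequalities therefore hold at $\delta(x)$. By (6), $y$ is the unique maximizer for $\delta(x)$.

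Hence $\mathcal E(p)=0$. Normalizing $p$ proves the first assertion, and Lemma 1 proves the second. □

The MLE solution does not use $\Sigma$, so it remains admissible when $\Sigma$ is unknown. Indeed, a dominating estimator would also dominate it for some fixed $\Sigma$.

**Example 1.** Suppose that a normal mean is to be estimated under squared error loss and reported to a fixed number of decimal places. After rescaling, this is (1) with $A=I$ and $\mathcal Y=\mathbb Z^n$, up to a term in the loss that depends only on $\mu$. By Theorem 1, no estimator reported to the same precision dominates the rounded sample mean. In particular, the rounded James–Stein estimator does not.

The construction is easy to see when $n=1$. For any smooth $f$, the function $m=f+\frac1{2\pi}\sin(2\pi x)f'$ has zero derivative at every half-integer.

When the grid is fine, the scale $R$ in Lemma 3 is very large. Theorem 1 thus leaves room for shrinkage to help over a wide range of means. It shows that any such gain must be paid for at other means.

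## 5. Domination over Lattices

From now on, $\mathcal Y=\mathbb Z^{n-q}\times\mathbb R^q$ with $0\le q\le n$. This section gives a sufficient condition for inadmissibility, which is used in both remaining theorems.

Let $U=\{0\}\times\mathbb R^q$ and

$$\Lambda=\{y\in\mathcal Y:\ y^\top Au=0\text{ for all }u\in U\}.$$

Then $\Lambda$ is a lattice of rank $n-q$ and $\mathcal Y=\Lambda\oplus U$. The objective is additive over this sum, so $y^*=y^*_\Lambda+y^*_U$. The map $y_U^*$ is linear and satisfies $x-Ay_U^*(x)\perp U$. A point $y\in\Lambda$ is optimal in $\Lambda$ exactly when $x\in\mathcal C+Ay$, where

$$\mathcal C=\{x:\ v^\top x\le\tfrac12v^\top Av\ \text{ for all }v\in\Lambda\}.$$

Up to a linear map, $\mathcal C$ is the product of a Voronoi cell and $\mathbb R^q$. Let $V$ be the set of *Voronoi-relevant vectors*, those $v$ whose inequality defines a facet $F_v$ of $\mathcal C$. The set $V$ is finite and symmetric, and it generates $\Lambda$. The cells tile space face to face, and $F_v=\mathcal C\cap(\mathcal C+Av)$; see [7].

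Call a vector $v$ of rank $r$ *Diophantine* if $G_v$ has a basis $\omega=(\omega_1,\dots,\omega_r)$ such that, for every $\varepsilon>0$,

$$|k^\top\omega|\ge c_\varepsilon|k|^{1-r-\varepsilon}\qquad(k\in\mathbb Z^r\setminus\{0\}). \tag{7}$$

Schmidt [18] proved that (7) holds whenever $\omega_1,\dots,\omega_r$ are real algebraic numbers, linearly independent over $\mathbb Q$. By the Borel–Cantelli lemma, it also holds for almost every $\omega\in\mathbb R^r$.

Define a subspace $W$ as follows, in the original coordinates. Start with the span of $U$ and all $v\in V$ of rank at least three. Whenever some $v\in V$ has $v^\top\Sigma w\ne0$ for some $w$ in the current subspace, adjoin $v$. Let $W$ be the subspace at which this process stabilizes. In standard coordinates, every $v\in V$ lies in $W$ or in $W^\perp$.

**Lemma 4.** *Let $\Lambda_1$ and $\Lambda_2$ be generated by $V\cap W$ and $V\cap W^\perp$. Then $\Lambda=\Lambda_1\oplus\Lambda_2$, the set $\Lambda_1\oplus U$ spans $W$, and $\Lambda_2$ spans $W^\perp$. Moreover, $w^\top Aw'=0$ for $w\in W$ and $w'\in W^\perp$. In particular, each $v\in V\cap W$ has rank at most $\dim W$.*

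*Proof.* The first assertions hold because $V$ generates $\Lambda$ and $\Lambda\oplus U$ spans $\mathbb R^n$.

Let $v\in V\cap W$ and $v'\in V\cap W^\perp$. Since $\mathcal C$ is the product of a polyhedron in $W$ and one in $W^\perp$, there is a point $x\in F_v\cap F_{v'}$. Then $x-Av\in\mathcal C$, so

$$v'^\top(x-Av)\le\tfrac12v'^\top Av'=v'^\top x.$$

Thus $v'^\top Av\ge0$, and replacing $v'$ by $-v'$ gives equality. Also $v'^\top Au=0$ for $u\in U$, which proves the orthogonality. Finally, $G_v\subseteq v^\top A\Lambda_1$, which bounds the rank. □

Let $\mathcal B_D$ be the space of bounded real functions whose Fourier transform is supported in the ball of radius $D$. Bernstein's inequality states that $\|\partial_wg\|_\infty\le D|w|\,\|g\|_\infty$ on $\mathcal B_D$.

Fix a Schwartz function $\psi$ whose Fourier transform is even, nonnegative, equal to $1$ near the unit ball, and supported in the ball of radius $2$. Put $\psi_D=D^n\psi(D\,\cdot)$, so that $g=\psi_D*g$ on $\mathcal B_D$. Let $\rho(x)=(1+|x|)^{-n-3}$.

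The next lemma is a sampling inequality of Logvinenko–Sereda type. Propagating a lower bound along a line is also the idea of Kovrijkine's proof [15].

**Lemma 5.** *Let $E$ be a compact convex set of positive dimension, let $\mathcal T$ be a family of translates of $E$, and let $D,L\ge2$. Suppose that every point of $\mathbb R^n$ is within $1/(8D)$ of a point $x'$ with the following property: some $E'\in\mathcal T$ lies in the ball of radius $L$ about $x'$ and has $x'$ in its affine hull. Then, for $g\in\mathcal B_D$ and $z\in\mathbb R^n$,*

$$|g(z)|\le(DL)^{CDL}\sup_{E'\in\mathcal T}\int_{E'}|g|\,\rho(\cdot-z).$$

*The integrals use Lebesgue measure on the affine hull, and $C$ depends only on $E$ and $n$.*

*Proof.* We may assume $g(z)\ne0$. The function $h=g\,\psi(\cdot-z)$ belongs to $\mathcal B_{2D}$ and tends to zero at infinity. Scale $g$ so that $\max|h|=1$. Apply the hypothesis at a maximizer of $|h|$. Bernstein's inequality gives $|h(x')|\ge3/4$.

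A line through $x'$ and the centroid of $E'$, taken within the affine hull, meets $E'$ in a segment of length at least $c$. Interpolate $h$ on this line at $N=\lceil12DL\rceil$ equally spaced points of the segment. The error at $x'$ is at most $(2DL)^N/N!\le1/4$. The absolute values of the Lagrange basis polynomials at $x'$ sum to at most

$$\frac{(2L(N-1)/c)^{N-1}}{(N-1)!}\le(CL)^N.$$

After enlarging $C$, we therefore have $|h|\ge\epsilon:=(CL)^{-N}$ at some node. Then $|h|\ge\epsilon/2$ within distance $\epsilon/(4D)$ of that node, so

$$\int_{E'}|h|\ge c\,\epsilon(\epsilon/D)^n\ge(DL)^{-CDL}.$$

To conclude, use $|h|\le C|g|\rho(\cdot-z)$ and $|g(z)|\le1/\psi(0)$. □

**Lemma 6.** *Suppose that $\dim W\ge3$ and that every $v\in V$ of rank at least three is Diophantine. Then some nonrandomized solution estimator has strictly smaller risk than the MLE solution at every $\mu$.*

*Proof.* We will imitate shrinkage by bending the facets of the cells and adjusting the continuous variables.

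Let $V_+$ contain one vector from each pair $\pm v\in V$. For $v\in V_+$, choose a closed $(n-1)$-dimensional ball $E_v$ in the relative interior of $F_v$. Take these balls so small that all the sets $E_v+Ay$, with $v\in V_+$ and $y\in Z$, are disjoint. Since $\mathcal C$ is invariant under $AU$, each of these sets lies in the relative interior of a facet of the tiling. Put $\Gamma_v=E_v+AZ$ and

$$[f]_z=\int|\nabla_Uf|\,\rho(\cdot-z)+\sum_{v\in V_+}\int_{\Gamma_v}|\partial_vf|\,\rho(\cdot-z).$$

Here $\nabla_U$ is the orthogonal projection of the gradient onto $U$. Let $x_W$ be the orthogonal projection of $x$ onto $W$, and put $\langle x\rangle=(1+|x_W|^2)^{1/2}$. For $0\le a\le5/2$,

$$\int\rho(x-z)\rho(x-z')\,dx\le C\rho(z-z'),\qquad\int\langle x\rangle^{-a}\rho(x-z)\,dx\le C\langle z\rangle^{-a}. \tag{8}$$

Both bounds also hold for integrals over $\Gamma_v$, whose area in a unit ball is uniformly bounded.

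*Step 1: controlling derivatives along $W$.* Call $w$ *controlled* if there is a function $K(D)=e^{o(D^2)}$, with $K\ge1$, such that

$$|\partial_wf(z)|\le K(D)\,[f]_z\qquad(D\ge2,\ f\in\mathcal B_D,\ z\in\mathbb R^n).$$

The controlled vectors form a subspace. The following three facts show that it contains $W$.

(a) Every $u\in U$ is controlled. Indeed, $\partial_uf=\psi_D*\partial_uf$ and $|\psi_D|\le CD^n\rho$.

(b) Every $v\in V_+$ of rank $r\ge3$ is controlled. For $Q\ge1$, consider the convex body

$$\mathcal K=\{\zeta\in\mathbb R^r:\ |\zeta|\le Q,\ |\omega^\top\zeta|\le Q^{1-r}\}.$$

Its volume is at least $c$. Let $\lambda_1\le\dots\le\lambda_r$ be its successive minima with respect to $\mathbb Z^r$. By (7) with $\varepsilon=1/5$, we have $\lambda_1\ge cQ^{-1/(5r)}$. Minkowski's second theorem [5] states that $\lambda_1\cdots\lambda_r\operatorname{vol}\mathcal K\le2^r$, so $\lambda_r\le CQ^{1/5}$. Consequently $\mathbb Z^r+CQ^{1/5}\mathcal K=\mathbb R^r$.

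It follows that each number in a fixed bounded interval is within $CQ^{-9/5}$ of $v^\top Ay$ for some $y\in Z$ with $|y|\le CQ^{6/5}$. Take $Q$ to be a large multiple of $D^{5/9}$. Then every point in a bounded fundamental domain of $AZ$ is within $1/(8D)$ of a wall $H(v,y)$ with $|y|\le CD^{2/3}$.

By periodicity, Lemma 5 applies to the sets $E_v+Ay$ with $L=CD^{2/3}$. Applying it to $\partial_vf$ gives $K(D)=\exp(CD^{5/3}\log D)$.

(c) If $w$ is controlled, $v\in V_+$ and $v^\top w\ne0$, then $v$ is controlled. Put $g=\partial_vf$. Since $\partial_wg=(\partial_v\psi_D)*\partial_wf$, (8) gives

$$|\partial_wg(x)|\le CD^{n+1}K(D)[f]_x.$$

Each prism $E'=E_v+Ay+[0,1]w$ has dimension $n$. Integrating along $w$ gives

$$\int_{E'}|g|\le C\int_{E_v+Ay}|g|+C\int_{E'}|\partial_wg|.$$

The weight $\rho(\cdot-z)$ varies by a bounded factor on $E'$. Using (8) again, we get

$$\int_{E'}|g|\,\rho(\cdot-z)\le CD^{n+1}K(D)[f]_z.$$

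Lemma 5 applies to these prisms with constant $L$, and it costs only a further factor $D^{CD}$.

*Step 2: imitating a shrinkage field.* Let $\nu$ be a finitely supported signed measure, and put $f=\phi*\nu$. The function $f^\flat=\psi_{D/2}*f$ belongs to $\mathcal B_D$. The Fourier transform of $\phi-\psi_{D/2}*\phi$ is a Gaussian, smoothly cut off to frequencies above $D/2$. Each of its Schwartz seminorms is therefore $O(e^{-D^2/9})$, and

$$|\nabla(f-f^\flat)|\le Ce^{-D^2/9}\,\rho*|\nu|.$$

Apply Step 1 to $f^\flat$, for each vector in a basis of $W$. Together with (8), this gives

$$|\nabla_Wf(z)|\le K(D)[f]_z+CK(D)e^{-D^2/9}(\rho*|\nu|)(z)$$

for some $K(D)=e^{o(D^2)}$. For $0<\eta\le1$, choose $D^2=10\log(1/\eta)+C_1$, with $C_1$ a large constant. Then

$$|\nabla_Wf(z)|\le C\eta^{-1/4}[f]_z+\eta\,(\rho*|\nu|)(z). \tag{9}$$

Consider the field $\xi(z)=-z_W\langle z\rangle^{-5/2}$. It satisfies $|\xi|\le\langle z\rangle^{-3/2}$. Because $\dim W\ge3$, it also satisfies $-\operatorname{div}\xi\ge\frac12\langle z\rangle^{-5/2}$. Integration by parts yields

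$$\int\xi^\top\nabla\phi_\mu\ge c\langle\mu\rangle^{-5/2}. \tag{10}$$

Use (9) with $\eta=\eta_0/\langle z\rangle$, where $0<\eta_0\le1$. Multiply by $|\xi(z)|$, integrate, and apply (8). We obtain

$$\Big|\int\xi^\top\nabla f\Big|\le C\eta_0^{-1/4}\Big(\int\frac{|\nabla_Uf|}{\langle x\rangle^{5/4}}+\sum_{v\in V_+}\int_{\Gamma_v}\frac{|\partial_vf|}{\langle x\rangle^{5/4}}\Big)+C\eta_0\int\frac{d|\nu|(\mu)}{\langle\mu\rangle^{5/2}},$$

with $C$ independent of $\eta_0$.

The right side is the norm of $(\nabla_Uf,(\partial_vf|_{\Gamma_v})_v,\nu)$ in a direct sum of weighted $L^1$ spaces and a weighted $\ell^1$ space. By the Hahn–Banach theorem, the functional $\nu\mapsto\int\xi^\top\nabla f$ extends to this sum with norm at most one. Represent its $L^1$ components by Borel functions $u:\mathbb R^n\to U$ and $s_v:\Gamma_v\to\mathbb R$.

When $\nu$ is the unit mass at $\mu$, the remaining component is at most $C\eta_0\langle\mu\rangle^{-5/2}$ in absolute value. Fix $\eta_0$ so small that this is at most half of the right side of (10). Then $|u(x)|$ and $|s_v(x)|$ are at most $C\langle x\rangle^{-5/4}$, and

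$$\int u^\top\nabla\phi_\mu+\sum_{v\in V_+}\int_{\Gamma_v}s_v\,\partial_v\phi_\mu\ge c\langle\mu\rangle^{-5/2}\quad\text{for all }\mu. \tag{11}$$

*Step 3: the estimator.* Let $t>0$ be small. Replace $y^*_U(x)$ by $y_U^*(x)+tu(x)$. Since $x-Ay^*_U(x)\perp U$ and $\nabla\phi_\mu(x)=(\mu-x)\phi_\mu(x)$, the expected objective changes by

$$t\int u^\top\nabla\phi_\mu-\frac{t^2}2\int u^\top Au\,\phi_\mu.$$

Next consider the normal cylinders of a fixed small height about the sets $E_v+Ay$. By periodicity, we can choose the height so that they are disjoint and each meets only two cells. On the normal segment through $z\in\Gamma_v$, the rule $y_\Lambda^*$ switches at $z$ from some $y\in\Lambda$ to $y+v$. Move the switching point to $z-ts_v(z)v/|v|$.

We have $\mathcal F(\mu,y+v)-\mathcal F(\mu,y)=v^\top(\mu-z)$. The cylinders of type $v$ therefore change the expected objective by

$$\int_{\Gamma_v}v^\top(\mu-z)\int_0^{ts_v(z)}\phi_\mu\Big(z-\frac{rv}{|v|}\Big)\,dr\,dz\ \ge\ t\int_{\Gamma_v}s_v\,\partial_v\phi_\mu-Ct^2\int_{\Gamma_v}s_v^2\,\rho(\cdot-\mu).$$

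The new estimator takes values in $\Lambda\oplus U=\mathcal Y$, and the changes in the objective add. By (8) and (11), the risk decreases by at least $(ct-Ct^2)\langle\mu\rangle^{-5/2}$. For small $t$, this is positive at every $\mu$. □

## 6. Integer Programs with Irrational Data

Let $q=0$. Section 4 handles vectors of rank one, and Section 5 handles rank three and higher. In rank two the walls are dense, so an exact fit on all of them is impossible. We can nevertheless fit a bounded part of each wall, with an error that is negligible compared with the mass of the resulting prior.

**Lemma 7.** *Let $v$ be Diophantine of rank two, let $M\ge1$, and let $\Omega\subset H(v,0)$ be bounded. For every large integer $D$, there is a real $AZ$-periodic trigonometric polynomial $\sigma$ that fits $v$ within $(C/D)^{D^2}$ on $\Omega$. Its frequencies have norm at most $CD$, and $\|\sigma\|_\infty\le e^{CD^2}$. The constant $C$ does not depend on $D$.*

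*Proof.* Write $v^\top Ay=\omega_1a_1(y)+\omega_2a_2(y)$, where $a_1,a_2$ are linear forms that are integer on $Z$. Put

$$\theta=-\omega_1/\omega_2,\qquad z_i=a_i(A^{-1}x-v/2),\qquad s=z_1,\qquad\tau=z_2-\theta z_1.$$

Then $v^\top x-\frac12v^\top Av=\omega_2\tau$. On $\Omega$, we have $\tau=0$ and $s$ is bounded. We will take $\sigma=\omega_2\Phi(s,\tau)$, where $\Phi$ is $\mathbb Z^2$-periodic in $(z_1,z_2)$ and approximates $\tau$ to order $M$ on this segment. Set $N=D^2$ and $L=100D$. The indices $k,l$ range over $0,\dots,M$.

First, we need real $1$-periodic trigonometric polynomials $u_l(\tau)$ of degree $O(D)$ such that

$$u_l^{(k)}(0)=\mathbf 1_{k=l},\qquad u_l^{(k)}(j\theta)=0\ \ (0<|j|\le L),\qquad\|u_l^{(k)}\|_\infty\le D^{CD}.$$

To construct them, let

$$u_*(\tau)=\prod_{j=1}^L(\cos2\pi\tau-\cos2\pi j\theta)^{M+1}.$$

Then $\|u_*\|_\infty\le C^D$, and (7) gives $u_*(0)\ge D^{-CD}$. Let $u_l$ be $u_*$ times the Taylor polynomial of degree $M$ of $\tau^l/(l!\,u_*(\tau))$ in the local coordinate $\sin2\pi\tau$. The coefficients of this Taylor polynomial are at most $D^{CD}$, as required.

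Next, put

$$w(s)=\Big(\frac{\sin(s/D)}{s/D}\Big)^{2N}.$$

Let $f=(f_0,\dots,f_M)$ be a tuple of real polynomials of degree less than $N$. Let $\|f\|$ be their largest modulus on the complex disc $\mathbb D=\{|s|\le D\}$. Define

$$\Phi(s,\tau)=\sum_{j\in\mathbb Z}\sum_l\ (wf_l)(s-j)\,u_l(\tau+j\theta).$$

Outside $\mathbb D$ we have $|f_l(s)|\le\|f\|(|s|/D)^N$. For real $s$, it follows that $|(wf_l)(s)|\le\|f\|\min\{1,(D/|s|)^N\}$. The series therefore converges boundedly, and $\|\Phi\|_\infty\le D^{CD}\|f\|$. The function $\Phi$ is $\mathbb Z^2$-periodic in $(z_1,z_2)$, and all its terms have Fourier support in one ball of radius $CD$. It is thus a trigonometric polynomial with frequencies in that ball.

It remains to choose $f$. We have $\partial_\tau^k\Phi(s,0)=w(s)\,[f_k(s)+(\mathcal Hf)_k(s)]$, where

$$(\mathcal Hf)_k(s)=\frac1{w(s)}\sum_{|j|>L}\sum_l(wf_l)(s-j)\,u_l^{(k)}(j\theta).$$

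For $s\in\mathbb D$ and $|j|>L$,

$$4^{-N}\le|w(s)|\le4^N,\qquad|w(s-j)|\le(2D/|s-j|)^{2N}.$$

Hence $\mathcal Hf$ is holomorphic in $\mathbb D$, and there

$$|(\mathcal Hf)_k(s)|\le D^{CD}\|f\|\sum_{|j|>L}\Big(\frac{16D}{|s-j|}\Big)^N\le D^{CD}\Big(\frac{16}{99}\Big)^N\|f\|.$$

Let $\Pi$ truncate a Taylor series at zero to its terms of degree less than $N$. By Cauchy's estimates, its norm on $\mathbb D$ is at most $N$. For large $D$, the operator $\Pi\mathcal H$ therefore has norm at most $1/2$. We can then solve

$$f_k+\Pi(\mathcal Hf)_k=\mathbf 1_{k=1}\,\Pi(1/w)\qquad(0\le k\le M)$$

with $\|f\|\le2N4^N$.

For this choice, each function $\partial_\tau^k\Phi(s,0)-\mathbf 1_{k=1}$ vanishes to order $N$ at zero and is bounded by $C^N$ on $\mathbb D$. By the Schwarz lemma, it is at most $(C/D)^N$ on any fixed disc. Cauchy's estimates give the same bound for its first $M$ derivatives. Thus all derivatives of $\Phi-\tau$ of order at most $M$ are at most $(C/D)^N$ on the required segment. □

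**Theorem 2.** *Let $\mathcal Y=\mathbb Z^n$ and $A\succ0$. Assume that every Voronoi-relevant vector is Diophantine. This holds when $A$ has algebraic entries, and it holds for Lebesgue-almost every $A$. Then, for every $\Sigma$ and $T$, the MLE solution is admissible if and only if*

$$\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{(Av)_1,\dots,(Av)_n\}\le2\quad\text{for every Voronoi-relevant vector }v. \tag{12}$$

*In particular, it is admissible in every dimension when the entries of $A$ lie in a real quadratic field. For $n\ge3$, it is inadmissible for almost every $A$.*

*Proof.* For algebraic $A$, the assumption follows from Schmidt's theorem. For each nonzero integer vector $v$, the linear map $A\mapsto Av$ from symmetric matrices to $\mathbb R^n$ is onto. So for almost every $A$, all such $v$ are Diophantine of rank $n$. It remains to prove the criterion.

If (12) fails, Lemma 4 gives $\dim W\ge3$, and Lemma 6 applies.

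Suppose that (12) holds. Apply Lemma 2 to $V$. For $v\in V$, let $\Omega_v$ be the orthogonal projection of the bounded cell $\mathcal C$ onto $H(v,0)$. Use (5) for the vectors of rank one, and Lemma 7 on $\Omega_v$ for those of rank two.

The coefficients of $P$ are fixed polynomials in these functions and their derivatives. Their frequencies therefore lie in a fixed lattice and have norm $O(D)$, and their Fourier coefficients are at most $e^{CD^2}$. Lemma 3 applies with $R=e^{CD^2}$. It gives priors $p_D$ that are uniformly bounded below on the unit ball.

By Lemma 2(ii), periodicity and the last assertion of Lemma 3,

$$|\partial_v\log m|\le\eta:=(C/D)^{D^2}\quad\text{on }\Omega_v+AZ,\text{ for each }v\in V.$$

Let $x\in\mathcal C+Ay$ with $y\in Z$, and let $v\in V$. The projection of $x$ onto $H(v,y)$ has the form $x'=x+tv$ with $t\ge0$, and it lies in $\Omega_v+Ay$. By (2),

$$v^\top\delta(x)\le v^\top\delta(x')\le v^\top Ay+\tfrac12v^\top Av+\eta.$$

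Hence $\delta(x)-Ay\in(1+C\eta)\,\mathcal C$. The function $\mathcal L(\cdot,0)$ is locally Lipschitz and vanishes on $\mathcal C$, so

$$\mathcal L(\delta(x),y)=\mathcal L(\delta(x)-Ay,0)\le C\eta.$$

It follows that $\mathcal E(p_D)\le C\eta R^n\le(C/D)^{D^2}\to0$. Lemma 1 completes the proof. □

**Example 2.** Let

$$A=\begin{pmatrix}5&\sqrt2&\sqrt3\\ \sqrt2&5&0\\ \sqrt3&0&5\end{pmatrix}.$$

Its smallest eigenvalue is $5-\sqrt5>5/2$. Thus $v=(1,0,0)^\top$ minimizes $y^\top Ay$ over nonzero integer vectors, and it is therefore Voronoi-relevant. Since $Av=(5,\sqrt2,\sqrt3)^\top$, the MLE solution over $\mathbb Z^3$ is inadmissible. If $\sqrt3$ is replaced by any rational number that keeps $A$ positive definite, the MLE solution becomes admissible.

The Diophantine assumption cannot simply be deleted from Theorem 2. Fix $n\ge3$, $\Sigma$ and $T$. For a fixed prior, $\mathcal E(p)$ is continuous in $A$ by dominated convergence. Consider the matrices for which some prior, at least $1$ on the unit ball, has $\mathcal E(p)<1/k$. They form an open set, which is dense by Theorem 1. By Lemma 1, the MLE solution is admissible on the intersection of these sets over $k$, which is residual. By Baire's theorem, this intersection contains matrices whose entries on and above the diagonal are rationally independent, and these violate (12).

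## 7. Mixed-Integer Programs

We return to rational $A$ and allow continuous variables. All vectors in $V$ are now rational and have rank one. Thus $W$ is spanned by the continuous directions and the Voronoi-relevant vectors linked to them, directly or through a chain, by the covariance matrix.

**Theorem 3.** *Let $A\succ0$ be rational and let $\mathcal Y=\mathbb Z^{n-q}\times\mathbb R^q$. For every $\Sigma$ and $T$, the MLE solution is admissible if and only if the subspace $W$ defined in Section 5 has dimension at most two.*

*Proof.* If $\dim W\ge3$, apply Lemma 6. If $q=0$, then $W=\{0\}$ and Theorem 1 applies. Assume that $q\ge1$ and $\dim W\le2$.

By Lemma 4, the problem is the sum of a problem on $W$ and a problem on $W^\perp$, with independent data. In a basis of $\Lambda_2$, the second is a pure integer program with a rational matrix. The proof of Theorem 1 gives a prior $p_2$ for it with $\mathcal E(p_2)=0$. For a prior $p$ on $W$, we then have $\mathcal E(p\otimes p_2)=\mathcal E(p)\int p_2$.

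It is therefore enough to construct the priors of Lemma 1 for the problem on $W$. This problem has dimension at most two and at most one integer variable. For $0<\varepsilon\le1\le R$, put

$$p(\mu)=(1+|\mu|)^{-\varepsilon}e^{-|\mu|/R},\qquad\gamma(\mu)=\frac{\varepsilon}{1+|\mu|}+\frac1R.$$

We have $|\nabla p|\le\gamma p$ almost everywhere. Translation by $h$ changes $p$ and $\gamma$ by factors of at most $e^{2|h|}$. Hence $cp\le m\le Cp$ and $|\delta(x)-x|\le C\gamma(x)$, uniformly in $\varepsilon$ and $R$.

The continuous variables contribute at most $C\gamma(x)^2$ to $\mathcal L(\delta(x),y^*(x))$. The integer variable, if there is one, contributes at most $C\gamma(x)$. It contributes nothing unless $x$ is within $C\gamma(x)$ of one of a fixed family of equally spaced parallel lines. Integrating over each unit cube and summing gives

$$\mathcal E(p)\le C\int_W\gamma^2p\le C(\varepsilon+R^{-\varepsilon}).$$

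Let $R\to\infty$ and then $\varepsilon\to0$, and apply Lemma 1. □

**Example 3.** In the Markowitz model with short sales allowed, $A$ is a positive multiple of $\Sigma$. Suppose that $A$ is rational, that $q$ assets are divisible, and that the others trade in whole lots. Every $v\in\Lambda$ then satisfies $v^\top\Sigma u=0$ for $u\in U$, so $W=U$. The MLE portfolio can be dominated if and only if at least three assets are divisible, however many are indivisible.

By contrast, take $A=I$ and $q=1$, and suppose that $\Sigma_{in}\ne0$ for all $i<n$. Then $V$ consists of the first $n-1$ unit vectors and their negatives, and $W=\mathbb R^n$. The MLE solution is inadmissible for every $n\ge3$. If the last variable is also required to be integer, it becomes admissible by Theorem 1.

Theorems 2 and 3 do not cover additional inequality constraints. For mixed-integer programs with irrational data, we have proved only the sufficient condition for inadmissibility in Lemma 6. The dominating estimator in that lemma comes from a duality argument, and we do not give an efficient way to compute it.
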